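# On the number of stability sets of parametric convex polyhedral sets with application in counting polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two convex polyhedral sets in $\mathbb R^n$ are given by $N-1$ linear inequalities, $k$ of which consist entirely of parameters. Hladík divided the parameter values for which the sets are separable into stability sets. Let $\sigma$ be the largest possible number of stability sets generated by generic parameter values. For $n\to\infty$ and $n\le(1-\varepsilon)N$, with $\varepsilon>0$ fixed, we prove
$$\log\sigma\ \ge\ (1-o(1))\,n\min\{k,N-n\}\log\binom{\lfloor (N+n)/2\rfloor}{n}.$$
This is an asymptotic equality if $k\le N^{1/4}$, which includes the original case of one row, and for every $k$ if $n=o(N)$. In the remaining cases it is correct within a factor of two. As applications, the maximum number of regular triangulations of $N$ points, over all dimensions, is $2^{(0.401\ldots+o(1))N^2}$, and there are $2^{(1/4+o(1))N^3}$ real-representable matroids on $N$ elements. We also determine the asymptotics of the logarithm of the number of $d$-polytopes with $d+\beta$ vertices for $\beta\to\infty$, $\beta=o(d)$.

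*Keywords:* convex polyhedra, parameters, separating hyperplane, stability set, regular triangulation, polytopes with few vertices

*MSC 2020:* 90C31, 52B05, 52B35, 52C40

## 1. Introduction

The hyperplanes that separate two convex polyhedral sets are described by an auxiliary polytope of multipliers. When the data depend on parameters, one description stays valid as long as the feasible bases of this polytope do not change. Hladík called the resulting parameter regions *stability sets*, and described them for parameters in one column [11] and in one row [12] of the constraint matrix.

The number of stability sets measures the size of a complete parametric analysis. The computations in [12] found between 19 and 882 of them in dimensions two to four, but no general estimate was given. We ask how large this number can be when $k$ rows are parametric and the dimension $n$ is large.

Let $N-1$ be the total number of rows, and put
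$$\Phi(N,n)\equiv\log\binom{\lfloor (N+n)/2\rfloor}{n}.$$
Up to $O(\log N)$, this is the logarithm of the largest number of vertices that the polytope of multipliers can have. Assume that $n\to\infty$ and $n\le(1-\varepsilon)N$. The second condition holds with $\varepsilon=\frac12$ whenever both sets have a vertex. We show that the logarithm of the maximum number of stability sets generated by generic parameters is at least
$$(1+o(1))\,n\min\{k,N-n\}\,\Phi(N,n).\tag{1.1}$$
It equals (1.1) if $k\le N^{1/4}$ or $n=o(N)$ (Theorem 6). In these cases each degree of freedom contributes as much information as is needed to name one vertex of an extremal polytope. When $k>N^{1/4}$ and $n$ is proportional to $N$, we do not obtain the exact constant, and our bounds differ by a factor of at most two.

The question contains two classical counting problems.

- For $k=1$, stability sets correspond by Gale duality to regular triangulations. The hyperplane arrangement bound of Billera, Filliman and Sturmfels [4] has $\log\binom Nn$ in place of $\Phi(N,n)$. It is therefore not sharp when $n$ is proportional to $N$.
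- When nearly all rows are parametric, we are counting polytopes of dimension $d=N-n-2$ with $N$ facets. The classical upper bounds are due to Goodman and Pollack [10] and Alon [1].

For both problems, Padrol, Philippe and Santos [16] gave lower bounds for fixed $d$, and Fusy [8] enumerated the $d$-polytopes with $d+3$ vertices. Our results concern the range in which $d\ge\varepsilon N$ and $N-d\to\infty$. In particular, for large $N$ there are at least $2^{0.172N^3}$ polytopes with $N$ vertices. A cubic order of growth was recently found also for a different quantity, the VC-dimension of $d$-polytopes with $2d$ vertices [21].

For the lower bound we cut a product of many polytopes by a hyperplane that passes through a large part of its vertices. We then perturb the coupling between the factors, as in the deformed products of [2], but in all directions at once. The surviving vertices are given by a quadratic threshold function. Threshold functions on the cube were counted by Zuev [20] and by Baldi and Vershynin [3]; we prove the version needed here by reduction modulo a prime. For the upper bound we combine Warren's method [18] with the Upper Bound Theorem [13], through a sampling argument of the kind used by Clarkson [6].

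We use the following notation. Logarithms are binary and $H$ is the binary entropy function. For a matrix $W$, the symbol $W_B$ denotes the submatrix formed by the columns indexed by $B$. The vector of ones is $\mathbf 1$.

## 2. Basic definitions and theorems

Consider the convex polyhedral sets
$$\mathcal M_1(\Lambda,\nu)\equiv\{x\in\mathbb R^n: Ax\le \mathbf b,\ \Lambda x\le\nu\},\qquad \mathcal M_2\equiv\{x\in\mathbb R^n: Cx\le \mathbf d\}.$$
The first has $m$ rows and the second has $l\ge1$ rows. The entries of $\Lambda\in\mathbb R^{k\times n}$ and $\nu\in\mathbb R^k$ are parameters, where $1\le k\le m$. As in [12], the sets are *separable* if both have dimension $n$ and their interiors are disjoint. The parameter values with this property form the *solution set*.

Put $N\equiv m+l+1$, $\rho\equiv n+1$ and
$$W(\Lambda,\nu)\equiv\begin{pmatrix}A^T&\Lambda^T&C^T&0\\ \mathbf b^T&\nu^T&\mathbf d^T&1\end{pmatrix}\in\mathbb R^{\rho\times N}.$$
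The polytope of multipliers is
$$\mathcal Q^*(\Lambda,\nu)\equiv\{w\ge0: W(\Lambda,\nu)w=0,\ w_1+\dots+w_{N-1}=1\}.$$
It describes all separating hyperplanes [12, Proposition 2]. For the relation between the vertices of such polytopes and irreducible infeasible subsystems, see [9].

**Definition 1** (cf. [12, Definition 4]). Let $(\Lambda_0,\nu_0)$ lie in the solution set. The *stability set* generated by it is the closure, within the solution set, of the set of parameter values for which all feasible bases of $\mathcal Q^*(\Lambda_0,\nu_0)$ remain feasible.

A stability set is *essential* if it has a generator with a neighbourhood that lies in the solution set and on which the system of feasible bases is constant. We write $\sigma=\sigma(m,l,n,k)$ for the maximum number of essential stability sets over all $A,\mathbf b,C,\mathbf d$.

Every generic point of the solution set generates an essential stability set. No assumption is made on the fixed data.

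Unless stated otherwise, asymptotic statements refer to the range
$$n\to\infty,\qquad n\le(1-\varepsilon)N,\qquad \varepsilon>0\text{ fixed}.\tag{2.1}$$
By passing to subsequences we may assume in proofs that $n/N\to\alpha\in[0,1)$. If $\alpha=0$, then
$$\Phi(N,n)\sim n\log(N/n)\sim\log\binom Nn.\tag{2.2}$$
If $\alpha>0$, then
$$\Phi(N,n)\sim\gamma(\alpha)N,\qquad \gamma(\alpha)\equiv\frac{1+\alpha}2\,H\Big(\frac{2\alpha}{1+\alpha}\Big).\tag{2.3}$$
In both cases $\log N=o(\Phi(N,n))$.

We use two known theorems.

**Theorem 1** (McMullen [13]). *A polytope of dimension $K-r$ with at most $K$ facets has at most $2\binom{\lfloor (K+r)/2\rfloor}{r}$ vertices. For $K-r\ge2$, the polar of the cyclic $(K-r)$-polytope with $K$ vertices is simple and has at least half of this number of vertices.*

**Theorem 2** (Milnor [14], Warren [18], Pollack and Roy [17]). *Consider $s\ge1$ real polynomials of degree at most $t\ge1$ in $D$ variables.*

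(a) *Their common zero set has at most $(2t)^D$ connected components.*

(b) *They attain at most $(c_0st)^D$ sign patterns in $\{-,0,+\}^s$, where $c_0$ is an absolute constant.*

We also use the fact that the signs of the minors of a matrix determine which sign vectors occur in its kernel. If the matrix has full row rank, the maximal minors suffice [5].

In Section 3 we express stability sets in terms of the matrix $W$. Sections 4 and 5 contain the lower and the upper bounds, and Section 6 the applications.

## 3. Stability sets

For any $W\in\mathbb R^{\rho\times N}$ put $\mathcal K(W)\equiv\{w\ge0:Ww=0\}$. Let $\mathcal S(W)$ be the family of supports of the extreme rays of this cone.

A set $B$ of $\rho+1$ indices is *positive* for $W$ if $\ker W_B$ is spanned by a vector with positive entries. Equivalently, the $\rho+1$ maximal minors of $W_B$ are nonzero and alternate in sign. The positive sets are exactly the members of $\mathcal S(W)$ with $\rho+1$ elements. We call $W$ *regular* if $\mathcal S(W)$ is nonempty and all its members are positive.

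The polytope $\mathcal Q^*$ is a base of the cone $\mathcal K(W(\Lambda,\nu))$. Hence a basis of $\mathcal Q^*$ is feasible if and only if it contains a member of $\mathcal S(W(\Lambda,\nu))$. For regular $W(\Lambda,\nu)$, this family is exactly the system of feasible bases.

**Lemma 1.** *If $W$ is regular and every member of $\mathcal S(W)$ is positive for $W'$, then $\mathcal S(W')=\mathcal S(W)$. In particular, this holds for all $W'$ close to $W$.*

*Proof.* Intersect both cones with the hyperplane $\mathbf 1^Tw=1$. A vertex with positive support $B$ has one edge for each $j\notin B$, formed by the points supported in $B\cup\{j\}$. For $W$, the other end of this edge has a support $B'\in\mathcal S(W)$. For $W'$, both $B$ and $B'$ are again supports of vertices, so they are the ends of the corresponding edge.

Thus the vertices for $W'$ with supports in $\mathcal S(W)$ form a nonempty set closed under adjacency. Since the graph of a polytope is connected, there are no other vertices. □

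For $U\in\mathbb R^{\rho\times(N-k)}$, let $\tau(U)$ be the number of families that equal $\mathcal S((U,X))$ for all $X$ in some nonempty open subset of $\mathbb R^{\rho\times k}$. Let $\tau$ be the maximum of $\tau(U)$.

**Lemma 2.** *We have $\tau(U')\ge\tau(U)$ for all $U'$ sufficiently close to $U$.*

*Proof.* Call $X$ *generic* for $U$ if the only vanishing minors of $(U,X)$ are those that vanish identically in $X$. Such $X$ form a dense open set on which $\mathcal S$ is locally constant. They all give the same circuits, that is, minimal dependent sets of columns.

A circuit containing a column of $X$ has $\rho+1$ elements, since otherwise a change of that column would make it independent. Hence two generic matrices with different families disagree on whether some circuit $B$ with $\rho+1$ elements is positive. All maximal minors on $B$ are nonzero, so the disagreement survives small changes of $U$ and $X$.

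Choose a generic representative of each family, and move it slightly to make it generic for $U'$. The resulting families are still pairwise different. □

Consequently, $\tau$ is attained by a matrix $U$ with algebraically independent entries. For such $U$ and generic $X$, all maximal minors of $(U,X)$ are nonzero. Every family counted by $\tau(U)$, except possibly the empty one, then comes from a regular matrix.

**Lemma 3.** (a) *We have $\sigma\le\tau$.*

(b) *Suppose that $W(\Lambda,\nu)$ is regular and that each member of $\mathcal S(W(\Lambda,\nu))$ contains indices of rows of both $\mathcal M_1$ and $\mathcal M_2$. Then $(\Lambda,\nu)$ generates an essential stability set. Two such values with different families generate different stability sets.*

*Proof.* (a) The generators may be chosen generic, so that the equations of $\mathcal Q^*$ have the same bases for all of them. The feasible bases are then determined by $\mathcal S$.

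(b) By Gordan's theorem, the inequalities with indices in a set $I$ have a common strict solution if and only if no nonzero vector of $\mathcal K(W)$ is supported in $I\cup\{N\}$. So each of the two systems has a strict solution, and together they have none. Thus the sets are separable. By Lemma 1, the same is true in a neighbourhood, with the same family.

Lemma 1 also shows that the family of a regular matrix cannot be properly contained in that of another one. Therefore neither of the two generators lies in the stability set of the other. □

## 4. A lower bound

We first count the regions of certain hyperplane arrangements.

**Lemma 4.** *Let $\varphi_\omega\in\mathbb Z^D$, $\omega\in\Omega$, be distinct vectors with first coordinate $1$. Suppose that, for some $R\ge1$,*
$$\|\varphi_\omega\|_2\le R,\qquad G\equiv\frac1{|\Omega|}\sum_{\omega}\varphi_\omega\varphi_\omega^T\succeq\frac1R\,I,\qquad |\Omega|\ge8R^7.$$
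*Then subsets of these vectors span at least*
$$\frac12\Big(\frac{|\Omega|}{4R^7}\Big)^D$$
*different subspaces of $\mathbb R^D$. The hyperplanes $\varphi_\omega^\perp$ divide $\mathbb R^D$ into at least as many regions.*

*Proof.* By Bertrand's postulate there is a prime $p$ with
$$2R\le\frac{|\Omega|}{4R^6}<p\le\frac{|\Omega|}{2R^6}.$$
Modulo $p$ the vectors are distinct and have first coordinate $1$, so any two of them are linearly independent.

Choose $a\in\mathbb F_p^D$ uniformly at random, and let $\Omega_a$ be the set of $\omega$ with $a^T\varphi_\omega=0$ in $\mathbb F_p$. The events $\omega\in\Omega_a$ are pairwise independent and have probability $1/p$. The real matrix
$$G_a\equiv\frac p{|\Omega|}\sum_{\omega\in\Omega_a}\varphi_\omega\varphi_\omega^T$$
therefore satisfies, in the Frobenius norm,
$$\mathbb E\,\|G_a-G\|_F^2\le\frac{pR^4}{|\Omega|}\le\frac1{2R^2}.$$
So $G_a$ is nonsingular with probability at least $\frac12$.

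In that case $D$ of the vectors indexed by $\Omega_a$ have a nonzero determinant, whose absolute value is at most $R^D$. If their rank modulo $p$ is $D-e$, then $p^e$ divides the determinant. Hence this rank is at least
$$D'\equiv D-\lfloor D\log R/\log p\rfloor.$$
A fixed $D'$-dimensional subspace of $\mathbb F_p^D$ is annihilated by $a$ with probability $p^{-D'}$. It follows that at least $\frac12p^{D'}\ge\frac12(p/R)^D$ such subspaces are spanned by $D'$ of our vectors.

Choose one spanning set of size $D'$ for each of them. These sets are independent over $\mathbb R$. If two of them have the same real span, then all minors of order $D'+1$ of their union vanish, so they also have the same span modulo $p$. This proves the first claim.

By Zaslavsky's formula [19], the number of regions is a sum of positive integers, one for each subspace spanned by normal vectors. This gives the second claim. □

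Our construction uses many copies of one polytope.

**Definition 2.** Let $E\in\mathbb Q^{r\times K}$ and $f\in\mathbb Q^r$ be such that $\{x\ge0:Ex=f\}$ is a nonempty polytope in which every vertex has exactly $r$ positive coordinates. Let $V$ be its set of feasible bases, and let $h\in\mathbb Z^K$ have positive entries. For $B\in V$, denote the vertex by $x(B)$ and put $y(B)\equiv(E_B^T)^{-1}h_B$. Call the $K-r$ coordinates outside one fixed basis *distinguished*. These data form a *block* if:

- (B1) all $x(B)$ and $y(B)$ are integral, and the $2|V|$ vectors $\pm y(B)$ are distinct;
- (B2) for $B$ uniform in $V$, the matrix $\mathbb E\,y(B)y(B)^T$ and the covariance matrix of the distinguished coordinates of $x(B)$ are nonsingular.

The covariance matrix is always nonsingular, since the distinguished coordinates are affine coordinates on the polytope. We need two kinds of blocks.

*Simplex blocks.* Take the product of $r$ standard simplices with $s\ge2$ vertices each, and let $h=(1,\dots,s)$ on each factor. Then $K=rs$ and $|V|=s^r$, and $y(B)$ runs through $\{1,\dots,s\}^r$. All eigenvalues of the two matrices in (B2) are at least $1/s^2$.

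*Cyclic blocks.* For $2\le r\le K-2$, write the polar of a rational cyclic $(K-r)$-polytope with $K$ vertices in its slack variables. Take $h$ positive, rational and generic. If $j\in B\setminus B'$, then $y(B)$ depends on $h_j$ and $y(B')$ does not. So (B1) holds after scaling $f$ and $h$.

To verify (B2), let $u$ be orthogonal to all $y(B)$. For adjacent bases $B$ and $B'$, the nonzero vector $y(B)-y(B')$ is orthogonal to the $r-1$ columns of $E_{B\cap B'}$. Thus $u$ lies in the span of these columns, and it has the same expansion in both bases. By connectivity, this expansion is supported in the intersection of all feasible bases. That intersection is empty because every variable defines a facet. Hence $u=0$.

**Theorem 3** (Lower bound). *In the range* (2.1), *for all $m\ge k\ge1$ and $l\ge1$,*
$$\log\sigma\ge(1-o(1))\,n\min\{k,N-n\}\,\Phi(N,n).$$
*The bound is attained by regular matrices $W(\Lambda,\nu)$ with pairwise different families $\mathcal S$.*

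*Proof. Step 1: sizes.* Fix $\eta\in(0,1)$ and put $L\equiv\lceil N^{2/3}\rceil$. For large $n$ we choose a block and an integer $q$ such that
$$q(r+1)+4\le\rho,\qquad q(K-r+1)+2L-1\le N-\rho,\tag{4.1}$$
$$(q-1)r\ge(1-\eta)n,\quad q(K-r)\ge(1-\eta)(N-n),\quad q\log|V|\ge(1-\eta)\Phi(N,n).\tag{4.2}$$

If $\alpha>0$, take a cyclic block with $K$ a large constant and $r=\lfloor\alpha K\rfloor$, and let $q$ be maximal subject to (4.1). Then $qK/N$ is close to $1$, and $K^{-1}\log|V|$ is close to $\gamma(\alpha)$ by Theorem 1. This gives (4.2).

If $\alpha=0$, take a simplex block with $r$ a large constant. Let $q=\lfloor(\rho-4)/(r+1)\rfloor$, and let $s$ be maximal subject to (4.1). Then $s\sim N/(qr)$, and (4.2) follows from (2.2).

In both cases the entries of $x(B)$ and $y(B)$ are $O(N)$, the inverses of the matrices in (B2) have norm $O(N^2)$, and $q\,|h^Tx(B)|=O(N)$. The constants may depend on $\alpha$ and $\eta$.

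*Step 2: the system.* The variables are nonnegative. They are
$$x_0,\ x_0';\qquad x^a\in\mathbb R^K,\ p_a,\ p_a'\quad(1\le a\le q);\qquad v_i,\ v_i'\quad(0\le i<L);\qquad z.$$
We write $w$ for the vector of all of them.

Put $k'\equiv\min\{k,1+q(K-r)\}$. Let $F$ index the variable $x_0$ and any $k'-1$ distinguished coordinates of $x^1,\dots,x^q$. Let $F_a$ be $F$ without the coordinates of $x^a$. The equations are
$$\begin{aligned}
&Ex^a=fx_0+\sum_{j\in F_a}\Delta^{a,j}w_j,\qquad p_a+p_a'=h^Tx^a\qquad(1\le a\le q),\\
&\sum_iv_i=x_0,\qquad \sum_iv_i'=x_0,\qquad x_0'=x_0,
\end{aligned}\tag{4.3}$$
and
$$z=\sum_a(p_a-p_a')+\sum_i(i\,v_i+Li\,v_i')-\big(\lfloor L^2/2\rfloor-\Delta^0\big)x_0.\tag{4.4}$$
Here $\Delta^0\in\mathbb R$ and $\Delta^{a,j}\in\mathbb R^r$ form a vector $\Delta\in\mathbb R^D$, where
$$D\ge(q-1)rk'\ge(1-\eta)^2\,n\min\{k,N-n\}.\tag{4.5}$$

There are $q(r+1)+4$ equations and $q(K+2)+2L+3$ variables. By (4.1) we can reach exactly $\rho$ equations and $N$ variables. To do so, add copies of $x_0'$, each with its own equation, and duplicate the column of $v_0$ as often as needed.

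Let $W(\Delta)$ be the coefficient matrix, with (4.4) as the last row and $z$ as the last column. This column is the last unit vector, and only the columns in $F$ depend on $\Delta$. Assign the columns in $F$ to parametric rows of $\mathcal M_1$ and the column of $x_0'$ to a row of $\mathcal M_2$. Assign the other columns, apart from that of $z$, to the remaining rows arbitrarily. Then $W(\Delta)$ has the form $W(\Lambda,\nu)$.

*Step 3: the vertices.* For $\Delta=0$, the nonnegative solutions of (4.3) form the cone over a nondegenerate polytope in the hyperplane $x_0=1$. Its vertices are obtained by choosing:

- a basis $B_a\in V$ for each $a$;
- a sign $\delta_a$ for each $a$, with $\delta_a=1$ if $p_a>0$ and $\delta_a=-1$ if $p_a'>0$;
- one of the $v_i$ and one of the $v_i'$.

By Lemma 1, the supports of the vertices remain the same for small $\Delta$.

Adding (4.4) and $z\ge0$ cuts this polytope by a half-space. Suppose that $z\ne0$ at all its vertices and that $z>0$ at one of them. The vertices after the cut are the old vertices with $z>0$ and the interior points of edges with $z=0$. So $W(\Delta)$ is regular, and $\mathcal S(W(\Delta))$ records the sign of $z$ at every old vertex. All supports contain $x_0$ and $x_0'$, so Lemma 3(b) applies.

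Let $\Omega\equiv(V\times\{\pm1\})^q$ and $\omega=(B_a,\delta_a)_a\in\Omega$. At $\Delta=0$, the vertex given by $\omega$, $v_i$ and $v'_{i'}$ has
$$z=\sum_a\delta_ah^Tx(B_a)+i+Li'-\lfloor L^2/2\rfloor.$$
The sum over $a$ is an integer of size $O(N)=o(L^2)$. So $z=0$ for exactly one pair $(i,i')$, and $z>0$ for $i=i'=L-1$. For all pairs with $z\ne0$, the sign of $z$ is preserved for small $\Delta$.

Let $z_\omega(\Delta)$ be the value of $z$ at the vertex with the exceptional pair. Duplicates of $v_0$ give the same function. Differentiating (4.3) at $\Delta=0$, we obtain
$$z_\omega(\Delta)=\Delta^0+\sum_a\sum_{j\in F_a}\delta_a\,w_j(\omega)\,y(B_a)^T\Delta^{a,j}+O(\|\Delta\|^2),\tag{4.6}$$
where $w_j(\omega)$ is the coordinate of the unperturbed vertex. Write the linear part as $\varphi_\omega^T\Delta$.

Take a point in a region of the arrangement $\{\varphi_\omega^\perp\}$ and multiply it by a small positive number. The functions $z_\omega$ then have the signs belonging to this region. Hence $\sigma$ is at least the number of regions.

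*Step 4: counting.* By (B1), the vectors $\varphi_\omega$ are integral. They have first coordinate $1$, and they are distinct because $\varphi_\omega$ contains each $\delta_ay(B_a)$ as a subvector.

Let $\omega$ be uniform in $\Omega$. The signs $\delta_a$ are independent of each other and of the bases, so $G=\mathbb E\,\varphi_\omega\varphi_\omega^T$ is block diagonal. Since $w_{F_a}$ is independent of $B_a$, the diagonal blocks are $1$ and the Kronecker products
$$\mathbb E\big[y(B_a)y(B_a)^T\big]\otimes\mathbb E\big[w_{F_a}w_{F_a}^T\big].$$
The second factor equals
$$\begin{pmatrix}1&0\\ \mu&I\end{pmatrix}\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix}\begin{pmatrix}1&\mu^T\\0&I\end{pmatrix}.$$
Here $\mu$ is a vector of means, and $\Sigma$ is a direct sum of principal submatrices of the covariance matrix in (B2). Therefore $\|G^{-1}\|$ and all $\|\varphi_\omega\|$ are at most some $R=N^{O(1)}$.

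By (4.2), $\log|\Omega|\ge(1-\eta)\Phi(N,n)$, while $\log R=o(\Phi(N,n))$. Lemma 4 and (4.5) yield
$$\log\sigma\ge\big((1-\eta)^3-o(1)\big)\,n\min\{k,N-n\}\,\Phi(N,n).$$
Finally let $\eta\to0$. □

## 5. Upper bounds

We begin with the bound given by the method of [1], [10].

**Theorem 4** (General upper bound). *In the range* (2.1),
$$\log\tau\le(1+o(1))\,n\min\{k,N-n\}\log\binom Nn.$$

*Proof.* Take $U$ with algebraically independent entries. The family $\mathcal S((U,X))$ of a generic $X$ is determined by the signs of the maximal minors. Theorem 2(b) gives
$$\tau\le\Big(c_0\rho\binom N\rho\Big)^{k\rho}.\tag{5.1}$$
Moreover, in any matrix of rank $\rho$ some $\rho$ columns can be turned into the identity matrix without changing the kernel. So the kernels of all $\rho\times N$ matrices of rank $\rho$ have at most
$$\binom N\rho\Big(c_0\rho\binom N\rho\Big)^{\rho(N-\rho)}\tag{5.2}$$
different sets of sign vectors. The smaller of (5.1) and (5.2) gives the claim. □

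This bound uses all minors. The next lemma, a form of Warren's argument, lets us use only minors that belong to simultaneously feasible bases.

**Lemma 5.** *Let $P_1,\dots,P_s$ be polynomials of degree at most $t\ge1$ in $D$ variables. Let $\mathcal I$ be a family of index sets such that the sets $\{P_i>0\ \forall i\in I\}$, $I\in\mathcal I$, are nonempty and pairwise disjoint. Let $M$ be the number of sets of at most $D$ indices that are contained in some member of $\mathcal I$. Then $|\mathcal I|\le(2t)^DM$.*

*Proof.* Choose $\theta_i>0$ so small that all the sets
$$\mathcal G_I\equiv\{P_i\ge\theta_i\ \forall i\in I\}$$
are nonempty. Take the $\theta_i$ algebraically independent over the field generated by the coefficients. Any $D+1$ of the polynomials are algebraically dependent over this field. So no point satisfies more than $D$ of the equations $P_i=\theta_i$.

Let $J\subseteq I$ be maximal such that $\mathcal Z_J\equiv\{P_i=\theta_i\ \forall i\in J\}$ meets $\mathcal G_I$. Then $|J|\le D$. The intersection is closed in $\mathcal Z_J$, and it is also open by maximality. Hence $\mathcal G_I$ contains a connected component of $\mathcal Z_J$, and this component determines $I$. Now apply Theorem 2(a). □

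In Lemma 6 and Proposition 1 we assume that $n/N\to\alpha\in(0,1)$ and $k\le N^{1/4}$. We regard the $N-k$ columns of $U$ as points of $\mathbb R^\rho$, and assume that any $\rho+1$ of them are affinely independent. A *simplex* is the convex hull of $\rho+1$ of these points. A subspace *pierces* a simplex if it meets its interior.

**Lemma 6.** *A linear subspace $\mathcal H$ of dimension $t\le2N^{0.95}$ pierces at most $2^{\Phi(N,n)+o(N)}$ simplices.*

*Proof.* A small generic translate $\mathcal H'$ pierces all these simplices and misses the affine hull of any $\rho-t$ of the points. The polytope
$$\{w\ge0:\mathbf 1^Tw=1,\ Uw\in\mathcal H'\}$$
is then nondegenerate and is given by $e=\rho+1-t$ independent equations. The vertex set of a pierced simplex consists of the support of a vertex of this polytope and $t$ further points. By Theorem 1, the number of pierced simplices is at most
$$2\binom{\lfloor(N-k+e)/2\rfloor}{e}\binom Nt.$$
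Since $k$ and $t$ are $o(N)$, the claim follows from (2.3). □

A tuple of simplices may choose its own piercing subspace. The next proposition shows that, for long tuples, this freedom gains almost nothing.

**Proposition 1.** *Let $D=k\rho$. The number of $D$-tuples of simplices that are all pierced by one linear subspace of dimension at most $k$ is at most $2^{D(\Phi(N,n)+o(N))}$.*

*Proof.* We encode every such tuple $(J_1,\dots,J_D)$.

*Step 1: linear constraints.* Choose $X^*\in\mathbb R^{\rho\times k}$ and $\xi_1,\dots,\xi_D\in\mathbb R^k$ such that $X^*\xi_i$ is interior to $J_i$ for all $i$. There are finitely many tuples, so one number $\theta>0$ is a lower bound on all barycentric coordinates of all these points.

With $\xi_i$ fixed, require that the barycentric coordinates of $X\xi_i$ in $J_i$ be at least $\theta$. This gives $\rho+1$ linear inequalities in $X\in\mathbb R^{\rho\times k}\cong\mathbb R^D$. We say that they *belong to* $i$. Their coefficients are linear in $\xi_i$.

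For $I\subseteq\{1,\dots,D\}$, the inequalities belonging to members of $I$ define a polyhedron that contains $X^*$. Take a minimal face of it and an independent system of tight constraints describing this face. Complete the system by coordinate equations $X_{uv}=0$ to a nonsingular system of $D$ equations. Its solution $X_I$ lies in the polyhedron. We fix one such system for each $I$.

*Step 2: sampling.* Put $g\equiv\lceil N^{0.3}\rceil$. Partition $\{1,\dots,D\}$ uniformly at random into a sample $S$ and groups of size $g$, where $|S|$ is a fixed number with $N^{0.9}\le|S|\le2N^{0.9}$.

For a group $\Gamma$, let $e_\Gamma$ be the number of equations in the system for $S\cup\Gamma$ that belong to members of $\Gamma$. Given the union $S\cup\Gamma$, the group $\Gamma$ is a uniform $g$-subset of it. Since $D\le N^{1.25}$,
$$\mathbb E\,e_\Gamma\le Dg/|S|\le2N^{0.65}.$$
Call $\Gamma$ *good* if $e_\Gamma\le N^{0.7}$. By Markov's inequality, we can fix a partition in which the fraction of groups that are not good is at most $2N^{-0.05}$.

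*Step 3: a subspace for each good group.* Delete from the system for $S\cup\Gamma$ the $e_\Gamma$ equations belonging to $\Gamma$. The remaining equations define an $e_\Gamma$-dimensional affine space of matrices that contains $X_{S\cup\Gamma}$. Let $\mathcal H_\Gamma$ be the span of the columns of all matrices in this space. Then
$$\dim\mathcal H_\Gamma\le k(e_\Gamma+1)\le2N^{0.95}.$$
For $i\in\Gamma$, the subspace $\mathcal H_\Gamma$ contains $X_{S\cup\Gamma}\,\xi_i$, so it pierces $J_i$.

To describe $\mathcal H_\Gamma$, list the remaining equations and $e_\Gamma$ coordinates of $X$ that parametrize the affine space. Setting the vector of these coordinates equal to zero and to each unit vector gives $e_\Gamma+1$ matrices that span the affine space. By Cramer's rule, after clearing the common denominator, $\mathcal H_\Gamma$ is the column space of a matrix $Y_\Gamma(\xi_S)$ with at most $N$ columns. Its entries are polynomials of degree at most $D$ in
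$$\xi_S\equiv(\xi_i)_{i\in S}\in\mathbb R^{k|S|}.$$
These polynomials depend only on the list and on the simplices $J_i$, $i\in S$.

The subspace pierces a simplex if and only if $(U,Y_\Gamma)$ has a kernel vector that is positive on the vertices of the simplex and zero on the other columns of $U$. So the signs of the maximal minors of $(U,Y_\Gamma(\xi_S))$ determine the set of simplices pierced by $\mathcal H_\Gamma$.

*Step 4: the code.* Record the following data. Note that $kN=O(D)$, because $\alpha>0$.

1. The partition and the set of good groups. This takes $O(D\log N)$ bits.
2. The simplices $J_i$ for $i$ in $S$ or in a group that is not good. There are $o(D)$ of them, and each takes at most $N$ bits.
3. The list from Step 3 for each good group. Each list takes $O(D\log N)$ bits. The total is $O(D^2\log N/g)=o(DN)$.
4. The signs of the maximal minors of all matrices $(U,Y_\Gamma(\xi_S))$. These are at most $D4^N$ polynomials of degree at most $\rho D$ in $k|S|$ variables. By Theorem 2(b), their sign pattern takes $O(Nk|S|)=O(D|S|)=o(DN)$ bits.

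Thus there are $2^{o(DN)}$ possible records. Given the record, Lemma 6 leaves at most $2^{\Phi(N,n)+o(N)}$ possibilities for each remaining $J_i$. □

**Theorem 5** (Sharp upper bound). *In the range* (2.1), *if $k\le N^{1/4}$, then*
$$\log\tau\le(1+o(1))\,kn\,\Phi(N,n).$$

*Proof.* For $\alpha=0$, use Theorem 4 and (2.2). Let $\alpha>0$, put $D=k\rho$, and take a maximizing $U$ with algebraically independent entries.

For each nonempty family $\mathcal S$ counted by $\tau(U)$, choose a regular representative $W=(U,X)$. Consider the polynomials
$$\pm\det W_{B\setminus\{j\}},\qquad B\in\mathcal S,\ j\in B,$$
in the entries of $X$, with the signs that make them positive at the representative. By Lemma 1, the family equals $\mathcal S$ wherever all of them are positive. So Lemma 5 applies.

Each of the polynomials is specified by $B$, $j$ and a sign. We obtain
$$\tau\le1+(2\rho)^D\big(1+(2N)^DM'\big),$$
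where $M'$ is the number of $D$-tuples $(B_1,\dots,B_D)$, with repetitions allowed, that are all positive for one matrix $(U,X)$.

Given such a tuple, extend the part of $B_i$ that lies in $U$ to a set $J_i$ of $\rho+1$ columns of $U$. The matrix $W_{B_i}$ has rank $\rho$ and a positive kernel vector. Hence $\mathcal K(W)$ contains a vector with support exactly $B_i\cup J_i$, and so the column space of $X$ pierces the simplex $J_i$.

Each $J_i$ arises from at most $(2N+2)^k=2^{o(N)}$ sets $B_i$. Proposition 1 therefore gives $\log M'\le D(\Phi(N,n)+o(N))$, and (2.3) completes the proof. □

**Theorem 6** (The number of stability sets). *Let $n\to\infty$ and $n\le(1-\varepsilon)N$ for a fixed $\varepsilon>0$. If $k\le N^{1/4}$ or $n=o(N)$, then*
$$\log\sigma=(1+o(1))\,n\min\{k,N-n\}\log\binom{\lfloor(N+n)/2\rfloor}{n}.$$
*Without either of these two conditions, $\log\sigma$ lies between $1-o(1)$ and $2+o(1)$ times the main term. The same statements hold for $\tau$.*

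*Proof.* Combine Lemma 3(a), Theorems 3–5 and (2.2). For the factor two when $\alpha>0$, note that $2\gamma(\alpha)$ and $H(\alpha)$ are the exponential growth rates of $\binom{N+n}{N-n}$ and $\binom N{N-n}$, respectively. Hence $H(\alpha)\le2\gamma(\alpha)$. □

**Example 1.** Let $m=l=n+1$, and let one row be parametric. Then
$$\sigma=\Big(\frac{3\sqrt3}2+o(1)\Big)^{n^2}.$$
The hyperplane arrangement bound gives only $(4+o(1))^{n^2}$.

## 6. Application in counting triangulations, polytopes and matroids

Let $T(N,d)$ be the maximum number of regular triangulations of a $d$-dimensional configuration of $N$ points.

**Theorem 7** (Regular triangulations). *If $\beta\equiv N-d\to\infty$ and $d\ge\varepsilon N$, then*
$$\log T(N,d)=(1+o(1))\,\beta\,\Phi(N,\beta).$$
*As $N\to\infty$,*
$$\max_dT(N,d)=2^{(\kappa+o(1))N^2},\qquad \kappa\equiv\max_{0\le\alpha\le1}\alpha\gamma(\alpha)=0.401\ldots$$

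*Proof.* Put $\rho=\beta-1$, and let $U\in\mathbb R^{\rho\times N}$ be a Gale transform of the configuration. Regular triangulations correspond to the full-dimensional chambers of $U$; see [4], [7]. The chamber of a generic vector $u$ is specified by the bases of $U$ whose cones contain $u$. So the number of chambers is $\tau(U)$ with $k=1$, and Theorem 6 gives the upper bound.

Conversely, take a matrix $U_0$ with $N-1$ columns that attains the lower bound of Theorem 6, and append the column $-U_0\mathbf 1$. This does not decrease $\tau(\cdot)$, since the old family consists of the members of the new one that avoid the added column. By Lemma 2, neither does a small generic perturbation that keeps the sum of the columns zero. The resulting matrix is a Gale transform of $N$ points in general position.

For the last claim, observe that (5.1) gives $\log T(N,d)=o(N^2)$ when $d/N$ tends to $0$ or $1$. In the other cases use (2.3). □

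Let $c(N,d)$ be the number of combinatorial types of $d$-polytopes with $N$ vertices.

**Theorem 8** (Polytopes). *If $\beta\equiv N-d\to\infty$ and $d\ge\varepsilon N$, then*
$$(1-o(1))\,d\beta\,\Phi(N,\beta)\le\log c(N,d)\le(1+o(1))\,d\beta\log\binom N\beta,$$
*and the lower bound holds already for simplicial polytopes. In particular, if $\beta\to\infty$ and $\beta=o(d)$, then*
$$\log c(d+\beta,d)=(1+o(1))\,d\beta^2\log(d/\beta).$$
*For large $N$, there are at least $2^{0.172N^3}$ combinatorial types of polytopes with $N$ vertices.*

*Proof.* The upper bound follows from (5.2), applied to the homogeneous coordinates of the vertices.

For the lower bound, use Theorem 3 with $n=\beta-2$, $l=1$ and $k=m=N-2$. Each family obtained there belongs to a simple $d$-polytope $\mathcal Q^*$ with at most $N$ facets. The family is determined by the type of this polytope and the assignment of variables to its facets.

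Truncate vertices until there are exactly $N$ facets. The original type is recovered from the new type and the ordered list of added facets. So at most $N^{O(N)}$ families lead to the same type. This factor is negligible because $\log N=o(\Phi(N,\beta))$. Polarity gives simplicial polytopes with $N$ vertices.

The two special cases follow from (2.2) and from $\frac14\gamma(\frac12)>0.172$. □

Nelson [15] proved that for $N\ge12$ at most $2^{N^3/4}$ matroids on $\{1,\dots,N\}$ are representable over some field. The construction of Section 4 shows that the constant $\frac14$ is already attained over the reals.

**Theorem 9** (Matroids). *The number of real-representable matroids on $\{1,\dots,N\}$ and the number of realizable oriented matroids on this set are both $2^{(1/4+o(1))N^3}$.*

*Proof.* The upper bounds follow by summing (5.2) over $\rho$. It suffices to prove the lower bound for matroids.

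Repeat the construction of Theorem 3 with $\rho=\lfloor N/2\rfloor$ and $k=N-2$. Perturb the cyclic block so that all $r$-subsets of its columns are bases, and let $V$ consist of *all* these bases. Here $x(B)$ denotes the basic solution, which may have negative entries.

Condition (B1) is obtained as before by a generic choice of $h$ and by scaling. Condition (B2) is preserved when $V$ is enlarged. Formula (4.6) and Step 4 do not use nonnegativity. For large $K$ we now have
$$\log|\Omega|\ge q\log\binom K{\lfloor K/2\rfloor}\ge(1-\eta)N.$$
By Lemma 4 and (4.5), the vectors $\varphi_\omega$ span at least $2^{((1-\eta)^3/4-o(1))N^3}$ subspaces.

Let $\mathcal L$ be one of them, with basis $\{\varphi_\omega:\omega\in I\}$. By the implicit function theorem, the equations $z_\omega(\Delta)=0$, $\omega\in I$, define near $0$ a manifold with tangent space $\mathcal L^\perp$. Move along it slightly in a generic tangent direction, or stay at $0$ if $\mathcal L=\mathbb R^D$. At the resulting point $\Delta$ we have $z_\omega=0$ for $\omega\in I$, and $z_\omega\neq0$ whenever $\varphi_\omega\notin\mathcal L$. Thus
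$$\mathcal L=\operatorname{span}\{\varphi_\omega:z_\omega(\Delta)=0\}.$$

Finally, $z_\omega(\Delta)=0$ holds exactly when a fixed set of $\rho$ columns of $W(\Delta)$ is dependent. This set consists of the column of $x_0$ and the columns of the basic variables of (4.3) selected by $\omega$ and its exceptional pair. So the matroid of $W(\Delta)$ determines $\mathcal L$. Letting $\eta\to0$ completes the proof. □

It remains open whether the equality in Theorem 6 holds for all $k$. A positive answer would make the lower bound in Theorem 8 sharp for simplicial polytopes.
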